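Claude

*Autonomous unpublished manuscript*

UDC 519.95

# ON THE NUMBER OF SWITCHINGS IN THE CALCULATION OF A GENERALIZED PORTRAIT

The rectifier circuit by which Vapnik and Chervonenkis calculate the generalized portrait is considered. For large $d$ and $n\ge 5d$, separable samples of at most $n$ unit vectors in $\mathbb R^d$ are constructed on which the circuit, started from rest with sufficiently small leakage, switches at least $(n/d)^{d^2/500}$ times, although it has at most $(en/d)^d$ conduction patterns. In unrestricted dimension this gives $2^{cn^2}$ switchings, where $c>0$ is a constant. The bound is compared with the singly exponential complexity of regularization paths.

## 1. Introduction

In 1964 Vapnik and Chervonenkis [1] reduced the training of a perceptron to the quadratic problem from which the support vector machine later grew. To solve it they proposed an analog circuit with one rectifier for each training vector.

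Let the vectors $Z_1,\dots,Z_n\in\mathbb R^d$ be divided into classes $K_1$ and $K_2$, and let $k_{ij}=(Z_i,Z_j)$. The circuit is system (4) of [1], which we start from rest:

$$
\dot\alpha_i=-\varepsilon\alpha_i+F_i(u_i),\qquad u_i=1-\sum_j k_{ij}\alpha_j,\qquad \alpha_i(0)=0. \tag{1}
$$

Here $F_i(u)=\max(u,0)$ for $Z_i\in K_1$, $F_i(u)=\min(u,0)$ for $Z_i\in K_2$, and $\varepsilon$ is a small leakage. We call $u_i$ the *input* of the $i$th rectifier. The set of indices with $F_i(u_i)\ne0$ is the *conduction pattern*.

Only the equilibrium is studied in [1], where it serves to select the extreme (support) vectors. We ask how many times the circuit can change its selection before it settles. A function has at least $P$ *sign changes* if it takes alternately positive and negative values at $P+1$ successive instants. The *number of switchings* $S$ is the total number of sign changes of the inputs.

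Earlier work on such questions is of two types.

The first concerns finiteness. For related optimization networks it was proved in [2, 3], under a nondegeneracy condition on the equilibrium. Bounds on a finite time interval for piecewise affine systems are given in [4]. By a recent theorem [5], a gradient trajectory of a $C^1$ semialgebraic function meets every semialgebraic set in finitely many intervals. Consequently $S$ is finite for each sample. We shall not need this fact.

The second concerns exponential examples. The regularization paths of the support vector machine [6] and of the Lasso [7] can have exponentially many pieces. Symmetric Hopfield networks, whose energy is not convex, can have exponentially long transients [8].

The circuit (1) descends a convex function, and it has at most $2^n$ patterns. One might therefore expect $S\le 2^{O(n)}$, as for regularization paths. This is false.

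**Theorem.** *There is a constant $d_0$ with the following property. For every $d\ge d_0$ and $n\ge5d$ there exist classes $K_1,K_2$, containing together at most $n$ unit vectors of $\mathbb R^d$, and a number $\varepsilon_0>0$, such that:*

1. *for some vector $\varphi$ we have $(X,\varphi)>1>(Y,\varphi)$ for all $X\in K_1$, $Y\in K_2$;*
2. *for every $0\le\varepsilon\le\varepsilon_0$ the circuit (1) makes at least $(n/d)^{d^2/500}$ switchings.*

*The second assertion persists under all sufficiently small changes of the $k_{ij}$.*

Taking $d=\lfloor n/5\rfloor$ gives $2^{cn^2}$ switchings for large $n$. By the last sentence of the theorem, the vectors may then be taken linearly independent in $\mathbb R^n$. To our knowledge, no superexponential example was known for the gradient flow of a convex piecewise quadratic function. We do not prove a matching upper bound.

## 2. The Circuit as a Gradient System

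Write $[u]_+=\max(u,0)$ and $w=\sum\alpha_iZ_i$. Then $u_i=1-(Z_i,w)$, and (1) gives $\dot w=-\nabla\Phi(w)$, $w(0)=0$, where

$$
2\Phi(w)=\varepsilon|w|^2+\sum_{X\in K_1}[1-(X,w)]_+^2+\sum_{Y\in K_2}[(Y,w)-1]_+^2 . \tag{2}
$$

Thus the circuit performs gradient flow on a squared hinge loss with weight decay.

The patterns are cut out by $n$ hyperplanes in $\mathbb R^d$, so for $n\ge d$ there are at most $\sum_{i\le d}\binom ni\le(en/d)^d$ of them. In the examples of the theorem, some one pattern must therefore recur $(n/d)^{\Omega(d^2)}$ times.

The equilibrium, regarded as a function of $\varepsilon>0$, is much simpler. For a prescribed pattern, each input at equilibrium is a polynomial in $\varepsilon$ of degree at most $d$, divided by a positive determinant. The equilibrium pattern can change only at a zero of one of the nonzero numerators, and hence at no more than $nd(en/d)^d$ values of $\varepsilon$. So the theorem separates the path obtained by stopping the flow early from the path obtained by varying the regularization.

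**Proposition 1.** *If an affine function of $w(t)$ has at least $P$ sign changes, then $S+1\ge(P+1)/(d+1)$.*

Suppose $S$ is finite. Divide the time axis into at most $S+1$ intervals on which no input changes sign. On each of them $\dot w=c-Hw$, with a constant vector $c$ and a constant symmetric matrix $H$. The derivative of an affine function of $w$ is then a combination of at most $d$ real exponentials. By Rolle's theorem the function is constant or has at most $d$ zeros there. Each interval thus contains at most $d+1$ of the $P+1$ instants, which proves the proposition.

## 3. Networks and the Principle of the Construction

A *gate* is a continuous piecewise linear function $g:\mathbb R\to\mathbb R$ whose slopes are $0$ and $1$, and which has a finite, positive number of corners. An example is $[y]_+$. The absolute value $|y|=2[y]_+-y$ also requires one gate.

A *network* with variables $z$ calculates in succession

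$$
p_j=g_j(y_j),\qquad j=1,\dots,J,
$$

where $g_j$ is a gate and $y_j$ is an affine function of $z,p_1,\dots,p_{j-1}$. Its value is $E(z)=E_0(z,p)$, with $E_0$ affine. We denote the calculated outputs by $p(z)$.

An *admissible gradient* at $z$ is a vector obtained by the chain rule when $g_j'(y_j)$ is replaced by a number $\tau_j\in[0,1]$. We require $\tau_j=g_j'(y_j)$ unless $y_j$ is a corner. A *descent curve* is a Lipschitz curve for which $-\dot z$ lies almost everywhere in the convex hull of the admissible gradients. This is the notion used in [9]. Descent curves need not be unique, and our assertions will hold for all of them.

The construction is a counter with $m+1$ digits. Each digit is a real variable, which we call a clock. A sawtooth function with exponentially many teeth is obtained by composing $m$ gates, as in [10]. Whenever a clock passes a tooth, the next clock is reset and runs through its whole range. The later clocks have much smaller weights, as do the stages of the counter in [8].

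A separate sawtooth for every clock would cost $m^2$ gates and give only an exponential bound. The new point is that *one sawtooth serves all the clocks*. It is evaluated at an additional variable, the pointer. Between two teeth a clock exerts only a very weak force on the pointer, so the later clocks can borrow it. The pointer returns before the next tooth arrives.

The counter is built in Section 4. It is transferred to a nonconvex quadratic program in Section 5, and from there to the convex function (2) in Section 6.

## 4. The Counter

**Proposition 2.** *Let $m\ge1$, and let $b\ge2$ be even. There is a network with $m+2$ variables, $5m+1$ gates having one corner, and $m$ gates having $b-1$ corners, with the following property. A certain affine function has at least $(b^m/2)^m$ sign changes along every descent curve on $[0,1]$ that starts at the origin.*

Put

$$
N=2b^m,\qquad L=m+1,\qquad W=100N .
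$$

Let $\sigma(x)=\operatorname{dist}(bx,2\mathbb Z)$ on $[0,1]$, continued linearly beyond the endpoints. Up to a factor and an affine summand, $\sigma$ is a gate with $b-1$ corners. Using its $m$-fold composition, define

$$
B(\xi)=2\sigma^{\circ m}(\xi/N)-1 .
$$

The function $B$ is 1-Lipschitz, and every admissible value of its derivative lies in $[-1,1]$. On $[0,N]$ we have $B(\xi)=\operatorname{dist}(\xi,4\mathbb Z)-1$. There it is positive exactly on the $N/4$ teeth $(4i+1,4i+3)$.

The variables are the clocks $x_1,\dots,x_L$ and the pointer $\xi$. For $1\le k\le m$ let

$$
\pi_k=B(\xi)-2|\xi-x_k|-\frac{|x_{k+1}|}{2N},\qquad
\chi_k=4N\left(N-\tfrac12-x_k\right)-|\xi-x_k| .
$$

Set $\pi_0=-1$ by convention. The network is

$$
E=\sum_{k=1}^{L}f_k|x_k-N|-\sum_{k=1}^{m}\bigl(s_k[\pi_k]_++\theta_k[\chi_k]_+\bigr), \tag{3}
$$

$$
f_k=W^{3L-2k},\qquad s_k=f_k/W,\qquad \theta_k=W^k .
$$

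It has the stated numbers of gates. The weights decrease, by a factor $W$ each time, in the order

$$
f_1,\ s_1,\ f_2,\ \dots,\ s_m,\ f_L,\ \theta_m,\ \dots,\ \theta_1 .
$$

We call the components of minus an admissible gradient *forces*. Rescale the variables so that the velocity of $x_k$ is $W^k/f_k$ times the force on it, and the velocity of $\xi$ is $W^L$ times the force on it. We continue to write the unscaled variables. The velocity estimates below hold for every admissible gradient, and therefore for convex combinations. They are understood almost everywhere in time.

Since $B$ is 1-Lipschitz,

$$
\pi_k\le B(x_k). \tag{4}
$$

**Motion of the clocks.** The term $f_k|x_k-N|$ pushes $x_k$ toward $N$ with force $f_k$. The term containing $\pi_{k-1}$ pushes it toward $0$. If $x_k\neq0$, this force is $\tau s_{k-1}/(2N)=50\tau f_k$, where $\tau\in[0,1]$ is the slope used for $[\pi_{k-1}]_+$. The remaining forces on $x_k$ total at most $2s_k+(4N+1)\theta_k<f_k/10$. Hence $x_k$ remains in $[0,N]$, and

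$$
\pi_{k-1}<0,\ \ x_k<N\quad\Longrightarrow\quad \tfrac12W^k\le\dot x_k\le2W^k, \tag{5}
$$

$$
\pi_{k-1}>0,\ \ x_k>0\quad\Longrightarrow\quad \dot x_k\le-W^k. \tag{6}
$$

In particular, $x_k$ cannot leave $N$ while $\pi_{k-1}<0$, and cannot leave $0$ while $\pi_{k-1}>0$.

**Motion of the pointer.** The terms containing $\pi_j$ and $\chi_j$ exert on $\xi$ forces of magnitude at most $3s_j$ and $\theta_j$, respectively. If $\xi\ne x_j$, each of these forces is zero or directed toward $x_j$. In that case the first is at least $s_j$ when $\pi_j>0$, and the second equals $\theta_j$ when $\chi_j>0$. It follows that $\xi$ remains in $[0,N]$. Consequently $\chi_j>0$ for $x_j\le N-1$, and $\chi_j<0$ for $x_j>N-\frac12$.

Call clock $k$ *free* if $B(x_j)<0$ for all $j<k$. By (4), we then have $\pi_j<0$ for all $j<k$.

Suppose that $k\le m$, clock $k$ is free, $x_k\le N-1$, and one of the following holds:

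(a) $x_j>N-\frac12$ for all $j>k$;

(b) $\pi_k>0$.

We claim that

$$
\frac{d}{dt}|\xi-x_k|\le-W^L\qquad\text{whenever }\xi\ne x_k . \tag{7}
$$

In case (a), all $\pi_j$ and $\chi_j$ with $j>k$ are negative. The force $\theta_k$ toward $x_k$ is therefore opposed by at most $\sum_{j<k}\theta_j\le\theta_k/2$. In case (b), a force of at least $s_k$ is opposed by at most $\sum_{j>k}3s_j+\sum_j\theta_j\le s_k/2$. In either case $\xi$ moves toward $x_k$ with speed at least $W^{L+1}/2$, while $|\dot x_k|\le2W^k$. This gives (7). In particular, the equality $\xi=x_k$ is preserved under these conditions.

**Runs.** A *run* of clock $k$ is a time interval during which $x_k$ passes from $0$ to its first arrival at $N$, and in whose interior clock $k$ is free. We show that, for $k\le m$, every run of clock $k$ contains $N/4$ disjoint runs of clock $k+1$.

By (5), $x_k$ increases during its run. Put $\Delta=N/W^{k+1}$. The clock $x_k$ needs time at least $50\Delta$ to advance by one unit, and more than $12\Delta$ to advance by a quarter. Fix $0\le i<N/4$, and follow $x_k$ from $4i$ to $4i+4$.

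*Before the tooth.* While $4i\le x_k<4i+1$, we have $\pi_k<0$. So $x_{k+1}$ reaches $N$ within time $2\Delta$ and stays there. Since $B(N)<0$, the same then happens to $x_{k+2}$, and so on. All the later clocks are at $N$ after time

$$
\sum_{j>k}2N/W^j\le3\Delta .
$$

By (7), in a further time $N/W^L\le\Delta$ the pointer reaches $x_k$. Thus, when $x_k=4i+1$, we have $\xi=x_k$ and $x_j=N$ for all $j>k$.

*Entering the tooth.* Let $t_1$ be the first subsequent instant at which $x_{k+1}=N-\frac14$ or $x_k=4i+\frac74$. Up to $t_1$ we have $B(x_{k+1})<0$, so the clocks after $x_{k+1}$ stay at $N$. Condition (a) holds, and $\xi=x_k$. Whenever $\xi=x_k$,

$$
\pi_k=B(x_k)-\frac{x_{k+1}}{2N}. \tag{8}
$$

This is positive for $4i+\frac32<x_k\le4i+\frac74$. Crossing that range takes more than $12\Delta$, so (6) shows that $t_1$ is determined by the first alternative, $x_{k+1}=N-\frac14$.

At some instant between entering the tooth and $t_1$ we must have had $\pi_k\ge0$, since otherwise $x_{k+1}$ would not have left $N$. At $t_1$ the value of $B(x_k)$ is larger than at that instant, and $x_{k+1}$ is smaller. Hence $\pi_k(t_1)>0$.

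*Resetting the next clock.* After $t_1$, and as long as $\pi_k>0$, condition (b) keeps $\xi=x_k$. By (6), $x_{k+1}$ decreases to $0$ and remains there. Formula (8) shows that $\pi_k$ increases until $x_k=4i+2$, so it remains positive up to that point. The reset takes time at most $\Delta$ and is completed before then. Afterward $\pi_k=B(x_k)$, which is positive until $x_k=4i+3$. Therefore $x_{k+1}=0$ when $x_k=4i+3$.

*After the tooth.* While $4i+3<x_k\le4i+4$, clock $k+1$ is free. It starts from $0$ and reaches $N$ within time $2\Delta$. This is the required run.

Clock 1 is always free and completes a run within time $2N/W<1$. By induction, clock $L$ completes $(N/4)^m=(b^m/2)^m$ runs. In each of them $x_L-N/2$ changes sign. Proposition 2 is proved.

## 5. Passage to a Quadratic Program

Let $Q$ be a quadratic polynomial on $\mathbb R^D$, not necessarily convex, and let

$$
\Pi=\{v:(a_i,v)\le1,\ i=1,\dots,I\}.
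$$

We consider the projected gradient flow

$$
-\dot v-\nabla Q(v)\in N_\Pi(v),\qquad v(0)=0, \tag{9}
$$

where $N_\Pi$ is the normal cone. A solution is an absolutely continuous curve in $\Pi$ on $[0,1]$, with $\dot v\in L^2$, that satisfies (9) almost everywhere. A normal vector is orthogonal to $\dot v$ wherever the latter exists, so $dQ/dt=-|\dot v|^2$.

We represent each gate by the gap in Fenchel's inequality, a device used in [11]. Quadratic programs whose multipliers reproduce the chain rule were constructed in [12] for the study of stationary points. Here whole trajectories must be reproduced.

**Proposition 3.** *Let a network have $\nu$ variables and $J$ gates, with $\kappa_1,\dots,\kappa_J$ corners. Suppose an affine function has at least $P$ sign changes along every descent curve on $[0,1]$ starting at the origin. Then there are $Q$ and $\Pi$, with*

$$
D=\nu+3J,\qquad I=\sum_j(\kappa_j+3),
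$$

*such that an affine function has at least $P$ sign changes along every solution of (9).*

For a gate $g$, the curve $\{(g(y),\,y-g(y)):y\in\mathbb R\}$ is a nondecreasing staircase. It is the graph of the subdifferential of a polyhedral convex function $\psi$ [13, §24]. Let $\psi^*$ be the conjugate function. Then $\psi(p)+\psi^*(q)\ge pq$, with equality exactly on the staircase, that is, when $p=g(p+q)$.

For fixed $y$, the expression $\psi(p)+\psi^*(y-p)-p(y-p)$ is the sum of $p^2$ and a convex function of $p$. Its minimum, zero, is attained at $g(y)$. Hence

$$
\psi(p)+\psi^*(y-p)-p(y-p)\ge(p-g(y))^2. \tag{10}
$$

If $g$ has $\kappa$ corners, the two epigraphs are described by $\kappa+3$ linear inequalities. There is one for each piece of the staircase, and one more for each of its two infinite ends.

Now treat $z,p_j,r_j,r_j^*$ as independent variables, and put $q_j=y_j(z,p)-p_j$. For a large parameter $R$, define $\Pi$ and $Q$ by

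$$
r_j\ge\psi_j(p_j),\qquad r_j^*\ge\psi_j^*(q_j),\qquad
Q=E_0(z,p)+R\sum_j(r_j+r_j^*-p_jq_j).
$$

As Euclidean coordinates take $z$ and $R^{-1/2}(p,r,r^*)$.

The polyhedron has interior points. Indeed, the domains of $\psi_j$ and $\psi_j^*$ are nondegenerate intervals whose sum is $\mathbb R$. We can therefore choose the $p_j$ in succession so that $p_j$ and $q_j$ are interior to these domains, and then take $r_j,r_j^*$ large.

At the point $z=0$, $p=p(0)$, $r_j=\psi_j(p_j)$, $r_j^*=\psi_j^*(q_j)$, we have $Q=E(0)$. Choose as the starting point a nearby interior point with $|z|\le1/R$ and $Q\le E(0)+1$. Translation of this point to the origin gives the form (9).

It suffices to prove the following: from any sequence of solutions with $R\to\infty$, one can select a subsequence whose $z$-components converge uniformly to a descent curve. The $P$ sign changes of the limit are then inherited by all late terms, so every sufficiently large $R$ is suitable.

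Below, $C$ denotes constants independent of $R$. By (10) and induction through the gates,

$$
Q\ge E(z)-C|p-p(z)|+\frac RC|p-p(z)|^2 .
$$

The function $E$ is Lipschitz, and $|z(t)-z(0)|^2\le\int_0^t|\dot z|^2$. The identity $dQ/dt=-|\dot v|^2$ therefore gives

$$
\int_0^1\left(|\dot z|^2+\frac{|\dot p|^2+|\dot r|^2+|\dot r^*|^2}{R}\right)dt\le C,\qquad
\sup_t|p-p(z)|^2\le\frac CR .
$$

Pass to a subsequence for which $z$ converges uniformly to a curve $\bar z$, the derivative $\dot z$ converges weakly in $L^2$, and $R^{-1}(\dot p,\dot r,\dot r^*)\to0$ almost everywhere. Fix an instant at which this last convergence holds and all the solutions satisfy (9).

The normal vector in (9) is a sum of normals to the epigraph constraints. Let $-\mu_j$ be its $r_j$-component, expressed in the variables $(z,p,r,r^*)$. The equation for $r_j$ reads $R^{-1}\dot r_j=-R+\mu_j$. Thus $\mu_j=R+o(1)>0$, and the corresponding normal is

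$$
\mu_j\bigl((q_j+\gamma_j)\,dp_j-dr_j\bigr),\qquad q_j+\gamma_j\in\partial\psi_j(p_j).
$$

In the same way, the normal to the second epigraph is

$$
\mu_j^*\bigl((p_j+\gamma_j^*)\,dq_j-dr_j^*\bigr),\qquad p_j+\gamma_j^*\in\partial\psi_j^*(q_j),\qquad \mu_j^*=R+o(1).
$$

The points $(p_j,q_j+\gamma_j)$ and $(p_j+\gamma_j^*,q_j)$ both lie on the staircase. Hence

$$
\gamma_j\gamma_j^*\le0,\qquad p_j=g_j(y_j+\gamma_j),\qquad p_j+\gamma_j^*=g_j(y_j+\gamma_j^*). \tag{11}
$$

Put $\lambda_j=\mu_j^*\gamma_j^*-\mu_j\gamma_j$. By the first relation in (11),

$$
\mu_j^*\gamma_j^*=\tau_j\lambda_j\ \text{ for some }\tau_j\in[0,1],\qquad |\gamma_j|+|\gamma_j^*|\le2|\lambda_j|/R .
$$

Since $p$ and $q$ are bounded and $dq_j=dy_j-dp_j$, the $(z,p)$-part of $dQ$ plus the normal is

$$
dE_0+\sum_j\lambda_j(\tau_j\,dy_j-dp_j)+o(1). \tag{12}
$$

The $p$-components of (12) equal $-\dot p/R=o(1)$. These equations are triangular in the $\lambda_j$. Solving them from $j=J$ downward shows that all $\lambda_j$ are bounded. Consequently $\gamma_j,\gamma_j^*\to0$.

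If the input of gate $j$ at $\bar z$ is not a corner, both arguments of $g_j$ in (11) eventually lie in the same linear piece. For slope $0$ this gives $\gamma_j^*=0$, and for slope $1$ it gives $\gamma_j=0$. We may thus take $\tau_j$ equal to that slope.

Evaluate (12) on a vector $(\delta z,\delta p)$ with $\delta p_j=\tau_j\,\delta y_j$ for all $j$. The sum vanishes, and $dE_0$ gives the derivative calculated by the chain rule with slopes $\tau_j$. The $z$-component of (12) is $-\dot z$, and its $p$-components are $o(1)$. Hence $-\dot z$ is within $o(1)$ of an admissible gradient at $\bar z$.

By Mazur's lemma, $-\dot{\bar z}$ lies almost everywhere in the convex hull of the admissible gradients at $\bar z$. These are uniformly bounded, so $\bar z$ is Lipschitz and is a descent curve. This proves Proposition 3.

## 6. Passage to the Circuit

Two obstacles remain. The function $Q$ is not convex, and in (1) every input must initially equal 1. We remove both by adding one coordinate and observing the circuit on an exponentially shrinking scale.

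**Proposition 4.** *Suppose an affine function has at least $P$ sign changes along every solution of (9). Then there are vectors $X_0,\dots,X_D$, $Y_1,\dots,Y_I$ and $w^*$ in $\mathbb R^{D+1}$, with*

$$
(X_j,w^*)=(Y_i,w^*)=1,
$$

*for which the following holds. In the circuit with $K_1=\{X_j\}$, $K_2=\{Y_i\}$ and $\varepsilon=0$, an affine function of $w$ has at least $P$ sign changes.*

Up to a constant, write $Q(v)=\frac12(Av,v)+(c,v)$ with $A$ symmetric. Fix $\Lambda>\|A\|$ and put $l=\sqrt{(D+1)/\Lambda}$. Let $e_0$ be a unit vector orthogonal to $\mathbb R^D$. For small $\rho>0$ set

$$
w^*=le_0,\qquad Y_i=\frac{e_0}{l}+\frac{a_i}{\rho},\qquad
H=\begin{pmatrix}\Lambda&-\rho c^{T}/l\\-\rho c/l&A+\Lambda\,\mathrm{Id}\end{pmatrix}.
$$

The matrix $H$ is positive definite, and $(Hw^*,w^*)=D+1$. Choose an orthogonal matrix $O$ that takes $H^{1/2}w^*$ to $(1,\dots,1)$, and let the $X_j$ be the rows of $OH^{1/2}$. Then

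$$
\sum_jX_jX_j^T=H,\qquad (X_j,w^*)=1,
$$

and the $X_j$ remain bounded as $\rho\to0$.

For the moment, replace the rectifiers of $K_1$ by the identity function. With $\omega=w-w^*$, the circuit becomes

$$
\dot\omega=-H\omega-\sum_iY_i[(Y_i,\omega)]_+ .
$$

Substitute $\omega=e^{-\Lambda t}(-hw^*+\rho v)$, where $h\in\mathbb R$ and $v\in\mathbb R^D$. Then $h(0)=1$, $v(0)=0$, and

$$
\dot v=-\partial_vG,\qquad \frac{l^2}{\rho^2}\dot h=-\partial_hG, \tag{13}
$$

$$
G=\tfrac12(Av,v)+h(c,v)+G_1,\qquad G_1=\frac1{2\rho^2}\sum_i[(a_i,v)-h]_+^2 .
$$

We examine the limit $\rho\to0$ on $[0,1]$. Put

$$
U=|v|^2+\frac{l^2}{\rho^2}(h-1)^2,\qquad
V(t)=\int_0^t\left(|\dot v|^2+\frac{l^2}{\rho^2}\dot h^2\right)dt .
$$

Initially $G=0$, so $G=-V$ at all times. Hence $V+G_1\le C(1+U)$, with $C$ independent of $\rho$. Moreover,

$$
\dot U\le2\sqrt{U\dot V}\le2CU+\frac{\dot V}{2C}.
$$

Together these inequalities give $U(t)\le1+4C\int_0^tU$. By Gronwall's lemma, $U$, $V$ and $G_1$ are bounded uniformly in $\rho$.

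It follows that $h\to1$ uniformly. Along a subsequence, $v$ converges uniformly to a curve in $\Pi$, and $\dot v$ converges weakly in $L^2$. For any $v'\in\Pi$ and $h>0$, equation (13) gives

$$
(\dot v+Av+hc,\;hv'-v)=\frac1{\rho^2}\sum_i[(a_i,v)-h]_+\,(a_i,\,v-hv')\ge0 .
$$

Integrate against a nonnegative test function and pass to the limit. Letting $v'$ range over a countable dense subset of $\Pi$, we find that the limit solves (9).

Let $(c_1,v)+c_0$ be the given affine function. For a sufficiently small $\rho$ in the subsequence, $(c_1,v)+c_0h$ has at least $P$ sign changes. This expression equals $e^{\Lambda t}$ times an affine function of $w$.

Finally, the input belonging to $X_j$ is

$$
1-(X_j,w)=e^{-\Lambda t}\bigl(h-\rho(X_j,v)\bigr).
$$

For small $\rho$ it is positive throughout $[0,1]$. Replacing the rectifiers of $K_1$ by the identity therefore changed nothing on this interval. Proposition 4 is proved.

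## 7. Calculation of the Number of Switchings

We now prove the theorem. Applied in succession, Propositions 2–4 give

$$
D=19m+5,\qquad I=22m+mb+4,\qquad P=(b^m/2)^m .
$$

The resulting circuit has $41m+mb+10$ vectors in $\mathbb R^{19m+6}$. Denote its trajectory by $w(t)$.

To obtain unit vectors, take a new orthogonal unit direction $e'$ and a number $\zeta>0$ such that $\zeta|Z|<1$ for every vector $Z$ of the circuit. Replace each $Z$ by two vectors of the same class,

$$
\zeta Z\pm\sqrt{1-\zeta^2|Z|^2}\;e' .
$$

Their contributions along $e'$ cancel when the state is orthogonal to $e'$. Direct substitution shows that the new trajectory, for $\varepsilon=0$, is $\zeta^{-1}w(2\zeta^2t)$. We thus have $82m+2mb+20$ unit vectors in $\mathbb R^{19m+7}$, and the sign changes are preserved.

Given $d$ and $n\ge5d$, put $m=\lfloor(d-7)/19\rfloor$, and let $b$ be an even integer nearest to $n/d$. Then $0.8\,n/d\le b\le1.2\,n/d$. The vectors fit in $\mathbb R^d$, and their number is at most

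$$
4.32\,d+\frac{2d}{19}\cdot\frac{1.2\,n}{d}<n .
$$

Since $n/d\ge5$, we also have $b\ge(n/d)^{0.86}$. Proposition 1 gives

$$
S+1\ge\frac{(n/d)^{0.86\,m^2}}{2^m(d+1)} .
$$

As $0.86/19^2>1/500$, it follows that $S\ge(n/d)^{d^2/500}$ for all $d$ beyond an absolute constant.

This many sign changes are witnessed by strict inequalities at finitely many instants. On a finite time interval, the solution of (1) depends continuously on $\varepsilon$ and the $k_{ij}$. The bound therefore persists for small $\varepsilon\ge0$ and for all nearby samples.

It remains to make the separation strict. Every constructed vector has scalar product 1 with $\varphi=w^*/\zeta$, and none is collinear with $\varphi$. Move the vectors of $K_1$ slightly along the sphere toward $\varphi$, and those of $K_2$ slightly away from it. The first assertion of the theorem now holds, and the second is retained. The proof is complete.

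The same continuity argument applies to gradient descent on (2). With a sufficiently small step, its inputs change sign at least $(n/d)^{d^2/500}$ times.

The examples have widely separated scales, $\varepsilon_0$ is extremely small, and the late switchings involve extremely small currents. The theorem therefore concerns the combinatorial length of the transient, and not the time needed to reach a prescribed accuracy. The construction stores about $d\log(n/d)$ bits, up to a constant factor, in each of a number of clocks proportional to $d$. This suggests that $d^2\log(n/d)$ is the true order of $\log S$ in the worst case. The corresponding upper bound is left open.

## LITERATURE CITED

1. V. N. Vapnik and A. Ya. Chervonenkis, On a Class of Perceptrons, Avtomatika i Telemekhanika, 25, No. 1 (1964).
2. A. Balavoine, J. Romberg, and C. J. Rozell, Convergence and Rate Analysis of Neural Networks for Sparse Approximation, arXiv:1107.5988 (2011).
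3. M. Arts, M. Cordts, M. Gorin, M. Spehr, and R. Mathar, A Discontinuous Neural Network for Non-Negative Sparse Approximation, arXiv:1603.06353 (2016).
4. J. Shen, Robust Non-Zenoness of Piecewise Affine Systems with Applications to Linear Complementarity Systems, SIAM J. Optim., 24, No. 4 (2014).
5. Non-oscillation of Gradient Trajectories for Definable Potentials, arXiv:2612.33902 (2026).
6. B. Gärtner, M. Jaggi, and C. Maria, An Exponential Lower Bound on the Complexity of Regularization Paths, J. Comput. Geom., 3, No. 1 (2012).
7. J. Mairal and B. Yu, Complexity Analysis of the Lasso Regularization Path, Proc. ICML (2012).
8. J. Šíma and P. Orponen, Exponential Transients in Continuous-Time Liapunov Systems, Theoret. Comput. Sci., 306 (2003).
9. J. Bolte and E. Pauwels, Conservative Set Valued Fields, Automatic Differentiation, Stochastic Gradient Methods and Deep Learning, Math. Program., 188 (2021).
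10. M. Telgarsky, Benefits of Depth in Neural Networks, Proc. COLT (2016).
11. F. Gu, A. Askari, and L. El Ghaoui, Fenchel Lifted Networks: A Lagrange Relaxation of Neural Network Training, Proc. AISTATS (2020).
12. J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, The Complexity of Computing KKT Solutions of Quadratic Programs, Proc. STOC (2024).
13. R. T. Rockafellar, Convex Analysis, Princeton University Press (1970).
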